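# SHARP FLUCTUATION ASYMPTOTICS FOR VISCOSITY SELECTION BEYOND LIPSCHITZ STRONGLY MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of a common solution of a monotone equilibrium problem and a fixed point problem by a bounded, continuous, uniformly monotone operator on a bounded convex set. Convergence is measured by the number $N_\varepsilon$ of balls of radius $\varepsilon$ that the iterates occupy in succession. For convex doubling moduli, outside the Lipschitz strongly monotone case, we determine up to a factor $1+o(1)$ the best dimension-free bound on $\log N_\varepsilon$ that a deterministic method can achieve. It is the value of a one-dimensional variational problem. For strict pseudocontractions it is attained by the algorithm of Maingé and Moudafi, with a fixed resolvent parameter and steps $(n+2)^{-\gamma}$, $0<\gamma<1$. For demicontractive demi-closed mappings it is attained by an outer approximation method. For $\eta$-strongly monotone operators bounded by $M$, the optimal count is $\exp\big((1+o(1))\pi M/(2\eta\varepsilon)\big)$. We also obtain exponential laws for Hölder strongly monotone operators and for Meir–Keeler contractions of power type.

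2020 *Mathematics Subject Classification.* 47J25, 47H05, 47H09, 90C60.

*Key words and phrases.* Equilibrium problem, viscosity method, demicontractive mapping, Meir–Keeler contraction, fluctuations, metastability.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and let $C\subset\mathcal H$ be nonempty, closed and convex. We write $S_F$ for the solution set of the equilibrium problem

$$\text{find } u\in C \text{ such that } F(u,y)\ge0\quad\forall y\in C. \tag{1.1}$$

The bifunction $F:C\times C\to\mathbb R$ always satisfies the conditions of [3]:

(A1) $F(x,x)=0$;
(A2) $F(x,y)+F(y,x)\le0$;
(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Its resolvent is denoted by $J_r$ (see Lemma 2.1).

Let $\beta\in[0,1)$. A mapping $T:\mathcal H\to\mathcal H$ is a *$\beta$-strict pseudocontraction* if

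$$\langle (x-Tx)-(y-Ty),x-y\rangle\ge\tfrac{1-\beta}2|(x-Tx)-(y-Ty)|^2$$

for all $x,y$. The case $\beta=0$ is that of nonexpansive mappings. If the inequality is required only for $y\in Fix(T)$, then $T$ is *$\beta$-demicontractive*. It is *demi-closed* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x=Tx$.

For demicontractive $T$, the set $\Omega:=S_F\cap Fix(T)$ is closed and convex [15]. We assume that it is nonempty. An operator $\mathcal F$ selects one of its points through the problem

$$\text{find } x_*\in\Omega\text{ such that }\langle\mathcal Fx_*,q-x_*\rangle\ge0\quad\forall q\in\Omega. \tag{1.2}$$

Building on [16, 20, 22], Maingé and Moudafi studied the iteration

$$u_n=J_{r_n}x_n,\qquad x_{n+1}=[(1-w)I+wT](u_n-\alpha_n\mathcal Fu_n). \tag{1.3}$$

**Theorem 1.1.** ([15], Theorem 3.5) *Let $T$ be $\beta$-demicontractive and demi-closed, and let $\mathcal F:\mathcal H\to\mathcal H$ be Lipschitz continuous and strongly monotone. If $0<w\le(1-\beta)/2$, $\inf r_n>0$, $\alpha_n\in[0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $(x_n)$ and $(u_n)$ converge strongly to $x_*$.*

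How efficient is this selection, and can another method do better? A uniform rate of convergence cannot answer the question: replacing $T$ by $(1-t)I+tT$ with small $t$ preserves (1.2) and slows the iteration at will. One can instead count how often an approximation to $x_*$ has to be revised, as in the theory of fluctuations and learnability [2, 12].

For a sequence $y=(y_n)$, let $N_\varepsilon(y)$ be the least number of intervals into which the indices can be divided so that, on each interval, the sequence stays in a closed ball of radius $\varepsilon$. The sequence converges exactly when all these numbers are finite. It has fewer than $N_\varepsilon(y)$ successive jumps larger than $2\varepsilon$.

A bound $N_\varepsilon(y)\le N$ also gives a rate of metastability. For every $k:\mathbb N\to\mathbb N$, one of the first $N$ points $n$ of the orbit of $0$ under $n\mapsto n+k(n)$ satisfies $|y_i-y_j|\le2\varepsilon$ for all $i,j\in[n,n+k(n)]$.

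The closest earlier results are upper bounds on metastability. They are due to Kohlenbach [10] for the theorems of Browder and Wittmann, to Körnlein [13] for hybrid steepest descent, and to Kohlenbach and Pinto [11] for Suzuki's viscosity method with Meir–Keeler contractions [19]. Related bounds on the increments of Galerkin solutions in nested subspaces are known for linear problems [6] and for Lipschitz strongly monotone ones (see [23], Proposition 14). We know of no matching upper and lower bounds in the classes considered below.

Our standing assumptions are the following.

(B): $C$ has diameter at most $R$, and $\mathcal F:C\to\mathcal H$ is continuous with $|\mathcal Fx|\le M$.

(UM): for a constant $\kappa\ge0$ and all $x,y\in C$,
$$\langle\mathcal Fx-\mathcal Fy,x-y\rangle\ge g(|x-y|^2)+\kappa|\mathcal Fx-\mathcal Fy|^2 .$$

(G): $g:[0,\infty)\to[0,\infty)$ is convex, vanishes exactly at $0$, and is doubling: for some $d$, we have $g(ta)\le t^dg(a)$ whenever $t\ge1$.

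We write $g'$ for the right derivative. The operators satisfying (UM) with $\kappa g'(0)>0$ are exactly the Lipschitz strongly monotone ones. Our subject is the complementary case

(D): $\kappa g'(0)=0$.

It contains the strongly monotone operators with no Lipschitz condition ($g(a)=\eta a$, $\kappa=0$). For $\kappa=1/2$ and $\mathcal F=I-f$, condition (UM) reads

$$|fx-fy|^2\le|x-y|^2-2g(|x-y|^2), \tag{1.4}$$

which makes $f$ a Meir–Keeler contraction.

For $2\varepsilon^2<R^2$, define

$$\Lambda(\varepsilon):=\frac\pi2\,\sup_b\int_{2\varepsilon^2}^{R^2}\frac{\sqrt{b'(a)}}{g(a)+\kappa b(a)}\,da, \tag{1.5}$$

where $b$ ranges over the absolutely continuous nondecreasing functions with values in $[0,2M^2]$. We prove that, under (D), the best worst-case bound on $\log N_\varepsilon$, over all deterministic convergent methods that access $T$ through its values, is $(1+o(1))\Lambda(\varepsilon)$.

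For strict pseudocontractions, the explicit scheme (1.3) with $r_n\equiv r$ and $\alpha_n=(n+2)^{-\gamma}$, $0<\gamma<1$, attains this bound. For demicontractive demi-closed mappings it is attained by the following scheme of shrinking projection type (compare [9, 21]):

$$\left[\begin{array}{l}
\bullet\ C_0=C;\\[2pt]
\bullet\ y_n\in C_n\text{ satisfies }\langle\mathcal Fy_n,q-y_n\rangle\ge0\quad\forall q\in C_n;\\[2pt]
\bullet\ C_{n+1}\text{ is the set of }q\in C_n\text{ such that}\\
\qquad\langle y_n-Ty_n,y_n-q\rangle\ge\frac{1-\beta}2|y_n-Ty_n|^2,\\
\qquad\langle y_n-J_ry_n,y_n-q\rangle\ge|y_n-J_ry_n|^2 .
\end{array}\right. \tag{1.6}$$

The proof estimates the length of a sequence of solutions of variational inequalities over nested sets. The underlying idea, that triangular sign patterns of inner products have a logarithmic cost, comes from the theory of triangular truncation [14]. Our factor $\pi$ has the same origin as the asymptotic norm $\pi^{-1}\log N$ found in [1]. Here the pattern is followed through all scales at once, which produces (1.5). We also use the classical ideas of tracking a regularization path [4] and of a resisting oracle [17].

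We do not treat steps of order $1/n$, variable $r_n$, or randomized methods. When (D) fails, we obtain only a polynomial upper bound on $N_\varepsilon$.

## 2. Preliminaries

Set $\Psi(a,b):=g(a)+\kappa b$. The letter $K$ denotes constants depending only on $g,\kappa,M,R$. We use a parameter $\delta\in(0,1/10]$ and put $\varphi:=\pi\delta/2$. The constants in $O_\delta(\cdot)$, and the meaning of "small $\varepsilon$", may also depend on $\delta$ and $\gamma$. By (G),

$$g(1)a^d\le g(a)\le g(1)a\qquad(0\le a\le1). \tag{2.1}$$

The first lemma collects known facts: see [3, 5] for i), [8] for ii), and [7] for iii).

**Lemma 2.1.** i) *For $r>0$ and $x\in\mathcal H$, there is a unique $u=J_rx\in C$ such that $F(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $J_r$ is firmly nonexpansive and $Fix(J_r)=S_F$.*

ii) *The variational inequality of a continuous monotone operator over a nonempty bounded closed convex set has a solution. Under* (UM) *the solution is unique.*

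iii) (Kirszbraun) *A nonexpansive mapping from a subset of $\mathcal H$ into $\mathcal H$ has a nonexpansive extension to $\mathcal H$.*

An *$\varepsilon$-block* of a sequence is a finite interval of indices whose terms lie in no closed ball of radius $\varepsilon$.

**Lemma 2.2.** i) *If $y$ has at most $N$ disjoint $\varepsilon$-blocks, then $N_\varepsilon(y)\le2N+1$.*

ii) *The terms of an $\varepsilon$-block support a random vector $Z$ with $\mathbb E|Z-\mathbb EZ|^2\ge\varepsilon^2$.*

*Proof.* i) Successively remove the shortest initial $\varepsilon$-block. Each removed block splits into its last term and a part contained in an $\varepsilon$-ball. After at most $N$ removals, every finite subset of the remaining terms lies in an $\varepsilon$-ball. By weak compactness of balls, one center serves for all of them.

ii) The center of the smallest ball containing a finite set is a convex combination of the points of the set on its boundary. Use these coefficients as probabilities. □

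**Lemma 2.3.** *For small $\varepsilon$, the following hold.*

i) *$\Lambda(\varepsilon)\le t^{2d}\Lambda(t\varepsilon)+K$ for $1\le t\le2$.*

ii) *If $\kappa=0$, then $\Lambda(\varepsilon)=\frac{\pi M}{\sqrt2}\big(\int_{2\varepsilon^2}^{R^2}g(a)^{-2}da\big)^{1/2}$.*

iii) *If $\kappa>0$, then $\Lambda(\varepsilon)\asymp\int_{2\varepsilon^2}^{R^2}(a\,g(a))^{-1/2}da$.*

iv) *As $\varepsilon\to0$, the ratio $\Lambda(\varepsilon)/\log(1/\varepsilon)$ tends to infinity under* (D) *and stays bounded otherwise.*

*Proof.* i) If $b$ is admissible for $\varepsilon$, then $b(\cdot/t^2)$ is admissible for $t\varepsilon$. By (G), its integral in (1.5) is at least $t^{-2d}\int_{2\varepsilon^2}^{R^2/t^2}\sqrt{b'}/\Psi(a,b)\,da$. The integral for $b$ over $[R^2/t^2,R^2]$ is at most $\sqrt2MR/g(R^2/4)$.

ii) This is the Cauchy–Schwarz inequality, with equality for $b'$ proportional to $g^{-2}$.

iii) On each dyadic interval, Cauchy–Schwarz gives

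$$\int_a^{2a}\frac{\sqrt{b'(s)}}{\Psi(s,b(s))}\,ds\le\Big(a\int_0^\infty\frac{dt}{\Psi(a,t)^2}\Big)^{1/2}. \tag{2.2}$$

The right side equals $(a/(\kappa g(a)))^{1/2}$. Summing and using (G) proves the upper estimate. For the lower one, take $b=2M^2g/g(R^2)$ and use $g'(a)\ge g(a)/a$.

iv) This follows from ii), iii), (2.1) and $g(a)/a\to g'(0)$. □

The same averaging kernel will serve for both bounds. Let

$$\Theta(\lambda):=\frac{e^{\delta\lambda}}{1+e^{\delta\lambda}} .$$

There is a nonnegative random variable $\Xi$, with the Mittag-Leffler law [18], such that

$$\mathbb Ee^{-z\Xi}=\frac1{1+z^\delta}\qquad(z\ge0). \tag{2.3}$$

We realize it on $[0,1]$ with Lebesgue measure, and put $\Gamma(h):=\mathbb E\cos(h\Xi)$ and $\Sigma(h):=\mathbb E\sin(h\Xi)$.

**Lemma 2.4.** *For every real $\lambda$, we have $\Gamma(e^\lambda)>0$ and*

$$\cos\varphi\;\Theta(\lambda)\le1-\Gamma(e^\lambda)\le\frac{\Theta(\lambda)}{\cos\varphi},\qquad
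\frac{\sin\varphi}\delta\,\Theta'(\lambda)\le\Sigma(e^\lambda)\le\frac{\tan\varphi}\delta\,\Theta'(\lambda).$$

*Proof.* By analyticity and continuity, (2.3) holds for $\operatorname{Re}z\ge0$. Take $z=ie^\lambda$, and write $y=e^{\delta\lambda}$ and $D=1+2y\cos\varphi+y^2$. Then

$$\Gamma=\frac{1+y\cos\varphi}D,\qquad1-\Gamma=\frac{y(\cos\varphi+y)}D,\qquad\Sigma=\frac{y\sin\varphi}D.$$

Now use $\cos\varphi\,(1+y)^2\le D\le(1+y)^2$, $\Theta=y/(1+y)$ and $\Theta'=\delta y/(1+y)^2$. □

Finally, we need a strict form of Kirszbraun's theorem. Let $\mathcal H$ be finite-dimensional, let $Z$ be nonempty, compact and convex, and let $Q$ be a finite set disjoint from $Z$. A mapping $T:Q\cup Z\to\mathcal H$ is a *strict table* if $T=I$ on $Z$ and

$$|Tx-Ty|<|x-y|\qquad(x\in Q,\ y\in Q\cup Z,\ y\ne x).$$

**Lemma 2.5.** *A strict table has a nonexpansive extension to $\mathcal H$ such that $|Tx-Ty|<|x-y|$ whenever $x\notin Z$ and $y\ne x$. In particular $Fix(T)=Z$, and any finitely many points outside $Z$ can be added to the table.*

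*Proof.* Take a dense sequence of centers, and let $B_1,B_2,\dots$ be the smallest closed balls with these centers that contain $Z$. By separation, $\bigcap B_i=Z$.

For the projection onto a ball $B$, firm nonexpansiveness shows that $|P_Bx-P_By|=|x-y|$ forces $x-P_Bx=y-P_By$. If $x\notin B$, this gives $x=y$. Hence $S=\sum2^{-i}P_{B_i}$ fixes $Z$ and satisfies the required strict inequality.

By compactness, $(T-tS)/(1-t)$ is nonexpansive on $Q\cup Z$ for some small $t>0$. Extend it to a nonexpansive mapping $T_1$ on $\mathcal H$. Then $(1-t)T_1+tS$ is the desired extension. □

## 3. Main convergence results

A finite or infinite sequence $(z_i)$ in $C$ is a *$\tau$-chain* if

$$\langle\mathcal Fz_i,z_j-z_i\rangle\ge-\tau\qquad(i<j).$$

A $0$-chain is simply called a *chain*. Solutions of the variational inequality over decreasing convex sets form a chain. The first two lemmas lead to the upper bound, and the next two to the lower bound.

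**Lemma 3.1.** *Let $2\varepsilon^2<R^2$ and $\tau=\delta g(2\varepsilon^2)$. If a $\tau$-chain has $N\ge1$ disjoint $\varepsilon$-blocks, then*

$$\log N\le\frac{\tan\varphi}{(1-4\delta)\varphi\cos\varphi}\,\Lambda(\varepsilon)+\frac2\delta\log\frac K\tau. \tag{3.1}$$

*Proof. Step 1: averaging within blocks.* Number the blocks in order, and choose independent random vectors $Z_1,\dots,Z_N$ as in Lemma 2.2. Put

$$X_i=\mathbb EZ_i,\qquad Y_i=\mathbb E\mathcal FZ_i,\qquad e_i=\mathbb E\langle\mathcal FZ_i,Z_i\rangle,$$

with the origin chosen so that $\sum X_i=0$. Then $0\in C$, so $|X_i|\le R$, $|Y_i|\le M$ and $|e_i|\le MR$. For $i\ne j$,

$$2\varepsilon^2+|X_i-X_j|^2\le\mathbb E|Z_i-Z_j|^2\le R^2.$$

Consequently

$$\frac2N\sum_i|X_i|^2=\frac1{N^2}\sum_{i,j}|X_i-X_j|^2\le R^2-2\varepsilon^2,\qquad\frac2N\sum_i|Y_i|^2\le2M^2. \tag{3.2}$$

For $i<j$, the chain property and (UM) give

$$\langle\mathcal FZ_i+\mathcal FZ_j,Z_j-Z_i\rangle\ge\Psi(|Z_j-Z_i|^2,|\mathcal FZ_j-\mathcal FZ_i|^2)-2\tau.$$

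Taking expectations and applying Jensen's inequality, we obtain

$$\langle Y_i,X_j\rangle-\langle Y_j,X_i\rangle+e_j-e_i\ge\Psi(2\varepsilon^2+|X_j-X_i|^2,|Y_j-Y_i|^2)-2\tau. \tag{3.3}$$

*Step 2: averaging over positions.* Let $X(t),Y(t),e(t)$ equal $X_i,Y_i,e_i$ on $(i-1,i]$ and vanish outside $(0,N]$. For $h>0$, set

$$A_X(h)=\frac1N\int_{\mathbb R}|X(t+h)-X(t)|^2dt,\qquad W(h)=\frac1N\int_{\mathbb R}\langle Y(t),X(t+h)-X(t-h)\rangle\,dt,$$

and define $A_Y$ like $A_X$. We claim that, for a constant $K_0\ge g(R^2)$ depending only on $g,\kappa,M,R$,

$$W(h)\ge\Psi(2\varepsilon^2+A_X(h),A_Y(h))-2\tau-K_0\big(\min\{1,h/N\}+\mathbf 1_{h<1}\big). \tag{3.4}$$

For $h<1$ or $h>N$, this holds because $W$, $A_X$ and $A_Y$ are bounded in terms of $M$ and $R$.

For $1\le h\le N$, apply (3.3) with $i=\lceil t\rceil$ and $j=\lceil t+h\rceil$, and integrate over $(0,N-h)$ with respect to $dt/N$. The inner products give $W(h)$. The terms $e(t+h)-e(t)$ give at most $2MRh/N$. Extending the integral of the $\Psi$-term to $(0,N)$ changes it by at most $Kh/N$, and Jensen's inequality then applies. The resulting mean square increments differ from $A_X(h)$ and $A_Y(h)$ by at most $R^2h/N$ and $M^2h/N$. Since $\Psi$ is Lipschitz on bounded sets, (3.4) follows.

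*Step 3: averaging over scales.* Let $\hat X(\xi)=\int X(t)e^{-it\xi}dt$ and $p_X=2|\hat X|^2/(\pi N)$, and define $p_Y$ similarly. By Plancherel's theorem,

$$A_X(h)=\int_0^\infty(1-\cos h\xi)\,p_X(\xi)\,d\xi,\qquad W(h)=\int_0^\infty\sin(h\xi)\,p(\xi)\,d\xi,$$

with the same formula for $A_Y$. Here $p=2\operatorname{Re}(i\hat X\cdot\overline{\hat Y})/(\pi N)$, so $|p|\le\sqrt{p_Xp_Y}$. By (3.2), we have $\int_0^\infty p_X\le R^2-2\varepsilon^2$ and $\int_0^\infty p_Y\le2M^2$. The functions

$$a(\lambda)=2\varepsilon^2+\cos\varphi\int_0^\infty\Theta(\lambda+\log\xi)\,p_X\,d\xi,\qquad b(\lambda)=\cos\varphi\int_0^\infty\Theta(\lambda+\log\xi)\,p_Y\,d\xi$$

are therefore $C^1$ and nondecreasing, with values in $[2\varepsilon^2,R^2]$ and $[0,2M^2]$.

Substitute $h=e^\lambda\Xi$ in (3.4) and take expectations. Lemma 2.4 gives $2\varepsilon^2+\mathbb EA_X(h)\ge a(\lambda)$ and $\mathbb EA_Y(h)\ge b(\lambda)$. Together with Cauchy–Schwarz, it also gives

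$$\mathbb EW(h)\le\frac{\tan\varphi}\delta\int_0^\infty\Theta'(\lambda+\log\xi)\sqrt{p_Xp_Y}\,d\xi\le\frac{\tan\varphi}{\delta\cos\varphi}\sqrt{a'(\lambda)b'(\lambda)}.$$

Moreover, $\min\{1,t\}\le3(1-e^{-t})$ and $\mathbf 1_{h<1}\le3e^{-h}$. Hence (2.3) and Jensen's inequality yield

$$\frac{\tan\varphi}{\delta\cos\varphi}\sqrt{a'b'}\ge\Psi(a,b)-2\tau-3K_0\big((e^\lambda/N)^\delta+e^{-\delta\lambda}\big).$$

Let $\lambda_0=\delta^{-1}\log(3K_0/\tau)$. If $\log N\le2\lambda_0$, there is nothing to prove. Otherwise, on $[\lambda_0,\log N-\lambda_0]$ the error terms total at most $4\tau\le4\delta\Psi(a,b)$. Thus

$$1-4\delta\le\frac{\tan\varphi}{\varphi\cos\varphi}\cdot\frac\pi2\cdot\frac{\sqrt{a'b'}}{\Psi(a,b)}$$

on that interval. In particular $a'>0$ there. We may regard $b$ as a function of $a$ and extend it by constants to a competitor in (1.5). Integration in $\lambda$ gives (3.1). □

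For the explicit scheme we use the following condition.

(H): $T$ is a $\beta$-strict pseudocontraction, $0<w\le1-\beta$, $r_n\equiv r>0$, and $\alpha_n=(n+2)^{-\gamma}$ with $0<\gamma<1$.

Under (H), the mappings $T_w:=(1-w)I+wT$ and $U:=J_rT_w$ are nonexpansive, and

$$u_{n+1}=U(u_n-\alpha_n\mathcal Fu_n). \tag{3.5}$$

**Lemma 3.2.** *Assume* (H)*, let $\varepsilon$ be small, and put $\tau=\delta g(2(1-\delta)^2\varepsilon^2)$. There is $n_0$, with $\log n_0=O_\delta(\log(1/\varepsilon))$, such that for every $\bar n\ge n_0$ some $\tau$-chain $z_{n_0},\dots,z_{\bar n}$ satisfies $|u_n-z_n|\le\delta\varepsilon$ for $n_0\le n\le\bar n$.*

*Proof.* Let $C'=\operatorname{conv}\{u_0,\dots,u_{\bar n}\}$ and $U'=P_{C'}U$. For $n<\bar n$, (3.5) remains true with $U'$ in place of $U$. Brouwer's theorem provides $z_n\in C'$ with

$$z_n=U'(z_n-\alpha_n\mathcal Fz_n).$$

For $i<j$, nonexpansiveness gives $|z_j-z_i|\le|z_j-z_i+\alpha_i\mathcal Fz_i-\alpha_j\mathcal Fz_j|$. Squaring and using (UM), we find

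$$(\alpha_i-\alpha_j)\langle\mathcal Fz_i,z_j-z_i\rangle\ge\alpha_jg(|z_j-z_i|^2)-2\alpha_i^2M^2.$$

If $\langle\mathcal Fz_i,z_j-z_i\rangle<-\tau$, then $|z_j-z_i|>\tau/M$, and this inequality forces $\min\{\tau,g(\tau^2/M^2)\}\le2\alpha_iM^2$. By (2.1), that is impossible once $i$ exceeds a fixed power of $1/\varepsilon$. This proves the chain property.

Next, put $\zeta=\delta^2\varepsilon^2/3$, $\vartheta=g(\zeta)/\zeta$ and $k=\lfloor n^{(1+\gamma)/2}\rfloor$. By (2.1), all $n$ beyond a fixed power of $1/\varepsilon$ satisfy $k\le n/2$ and

$$\frac knMR+2M^2\alpha_{n-k}\le\vartheta\zeta,\qquad2\vartheta\alpha_{n-k}\le1,\qquad R^2e^{-2\vartheta k\alpha_n}\le\zeta.$$

Fix such an $n\le\bar n$, and write $d_j=|u_j-z_n|^2$. For $n-k\le j<n$ we have $0\le\alpha_j-\alpha_n\le\alpha_jk/n$. Therefore

$$d_{j+1}\le|u_j-z_n-\alpha_j\mathcal Fu_j+\alpha_n\mathcal Fz_n|^2\le d_j-2\alpha_j\Big(g(d_j)-\frac knMR-2M^2\alpha_j\Big).$$

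Convexity gives $g(a)\ge\vartheta(a-\zeta)$ for all $a\ge0$. Hence $d_{j+1}-2\zeta\le(1-2\vartheta\alpha_j)(d_j-2\zeta)$. Iterating, we get

$$d_n\le2\zeta+R^2e^{-2\vartheta k\alpha_n}\le\delta^2\varepsilon^2. \qquad\square$$

The next construction reverses the proof of Lemma 3.1.

**Lemma 3.3.** *Let $0<a_0<a_1$. Let $\mu_1,\mu_2\in L^2(0,a_1)$ be nonnegative, with $\mu_2=0$ on $(0,a_0)$. Put $\mu=\mu_1+i\mu_2$ and $c(s)=\int_0^s\mu_1$, and suppose that $c(a_0)>0$. There are a Euclidean space with a basis $z_0,\dots,z_N$ and a linear operator $\mathcal F$ on it such that, with $C=\operatorname{conv}\{z_j\}$:*

i) *$(z_j)$ is a chain, and $|z_j-z_k|^2\ge a_0$ for $j\ne k$;*

ii) *$|\mathcal Fx|^2\le\frac12\int|\mu|^2$ for $x\in C$;*

iii) *for all $x,y\in C$, there is a measurable $m:(0,a_1)\to[0,1]$ with*
$$|x-y|^2=\int m,\qquad\langle\mathcal Fx-\mathcal Fy,x-y\rangle=\int\mu_1m,\qquad|\mathcal Fx-\mathcal Fy|^2\le\int|\mu|^2m;$$

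iv) *the length of the chain satisfies*
$$\log(N+1)\ge(1-\delta)\frac{\sin\varphi\cos\varphi}\varphi\cdot\frac\pi2\int_{a_0}^{a_1}\frac{\mu_2}c\,ds-\frac2\delta\log\frac{4c(a_1)}{\delta c(a_0)}.$$

*Proof.* Define

$$v(s)=(1-\delta)\frac{\sin\varphi\cos\varphi}\delta\int_{a_0}^s\frac{\mu_2}c,\qquad V=v(a_1),\qquad\lambda_0=\frac1\delta\log\frac{4c(a_1)}{\delta c(a_0)},$$

and $N=\lfloor e^{V-2\lambda_0}\rfloor$. This gives iv).

Let $\mathcal K=L^2([0,1];\mathbb C)$, and let $(\omega_j)$ be an orthonormal sequence in it. Regard $L^2((0,a_1),ds/2;\mathcal K)$ as a real Hilbert space, and put

$$z_j(s)=\begin{cases}\omega_j,&s<a_0,\\ \exp\big(i\,j\,e^{\lambda_0-v(s)}\,\Xi\big),&s\ge a_0.\end{cases}$$

The part $s<a_0$ shows that these vectors are linearly independent and that $|z_j-z_k|^2\ge a_0$. On their real span, let $\mathcal F$ be multiplication by $\mu(s)$, followed by orthogonal projection onto that span.

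For each $s$, the $z_j(s)$ are unit vectors, and their real inner products are nonnegative by Lemma 2.4. Thus, for $x,y\in C$,

$$|x(s)|\le1,\qquad m(s):=\tfrac12|x(s)-y(s)|^2\le1.$$

This proves ii) and iii).

It remains to check the chain property. Let $j<k$ and $\lambda=\lambda_0+\log(k-j)$, so that $\lambda_0\le\lambda\le V-\lambda_0$. Then

$$2\langle\mathcal Fz_j,z_k-z_j\rangle=-c(a_0)+\int_{a_0}^{a_1}\Big[\mu_2\,\Sigma(e^{\lambda-v})-\mu_1\big(1-\Gamma(e^{\lambda-v})\big)\Big]ds.$$

Put $J=\int_{a_0}^{a_1}c\,v'\,\Theta'(\lambda-v)\,ds$. Lemma 2.4 and an integration by parts give

$$\cos\varphi\int_{a_0}^{a_1}\mu_2\,\Sigma\ge\frac J{1-\delta},$$

$$\cos\varphi\int_{a_0}^{a_1}\mu_1(1-\Gamma)\le\int_{a_0}^{a_1}c'\,\Theta(\lambda-v)=c(a_1)\Theta(\lambda-V)-c(a_0)\Theta(\lambda)+J.$$

Both $\Theta(\lambda-V)$ and $1-\Theta(\lambda)$ are at most $e^{-\delta\lambda_0}$. In particular $J\ge c(a_0)(1-2e^{-\delta\lambda_0})$. Hence

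$$2\cos\varphi\,\langle\mathcal Fz_j,z_k-z_j\rangle\ge\delta J-2c(a_1)e^{-\delta\lambda_0}\ge\delta c(a_0)-4c(a_1)e^{-\delta\lambda_0}=0. \qquad\square$$

By a *method* we mean any deterministic procedure with the following properties. It knows $\mathcal H,C,F,\mathcal F$ completely. It learns about $T$ only by evaluating it at points of its choice. It outputs a sequence $(y_n)$, each term after finitely many evaluations. No continuity, computability or memory restriction is imposed.

A method is *convergent* if $y_n\to x_*$ whenever $T$ is nonexpansive and $\Omega\ne\emptyset$.

**Lemma 3.4.** *Let $z_0,\dots,z_N$ be a basis of $\mathcal H$, let $C$ be its convex hull, and let $F=0$. Suppose that* (B) *and* (UM) *hold, that $(z_j)$ is a chain, and that $|z_j-z_k|^2\ge2(1+2\delta)^2\varepsilon^2$ for $j\ne k$. For every convergent method there is a nonexpansive $T$, with $\Omega\ne\emptyset$, for which the output satisfies $N_\varepsilon(y)\ge\delta N/2$.*

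*Proof.* Choose $\zeta\in(0,R)$ with $3M\zeta<g(\delta^2\varepsilon^2)$. Let $\ell$ be the linear functional with $\ell(z_0)=1$ and $\ell(z_j)=0$ for $j\ge1$. For $1\le k\le N$ and a closed interval $E\subset[0,\zeta/R]$, put

$$D_k=\operatorname{conv}\{z_k,\dots,z_N\},\qquad Z_k(E)=\{(1-t)x+tz_0:\ x\in D_k,\ t\in E\}.$$

The set $Z_k(E)\subset C$ is compact and convex, and $\ell$ maps it onto $E$.

We answer the method's questions in stages $k=1,\dots,N$, maintaining a strict table on $Q\cup Z_k(E)$. Initially $Q=\emptyset$ and $E=[0,\zeta/R]$. Increasing $k$ or shrinking $E$ preserves strictness.

At the start of stage $k$, extend the table by Lemma 2.5. The extension has no fixed point on the compact set

$$S_k=\{x:\operatorname{dist}(x,Z_k(E))=\zeta\}.$$

Add finitely many points $q\in S_k$ to the table, so that the open balls with centers $q$ and radii $|Tq-q|/2$ cover $S_k$. No nonexpansive mapping taking these values has a fixed point on $S_k$.

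Now continue running the method. When it asks for a value at a new point $q$, shrink $E$ to a nondegenerate closed interval that omits $\ell(q)$. Then $q\notin Z_k(E)$, so Lemma 2.5 lets us add $q$ to the table and answer. End the stage as soon as a new output lies within $\delta\varepsilon$ of $z_k$.

Suppose that the stage never ends. Choose $t$ in the intersection of all the intervals $E$. By Kirszbraun's theorem, some nonexpansive $T$ takes all the tabulated values and fixes $Z_k(\{t\})$. The run just described is the run of the method on this $T$. Its fixed point set is convex and misses $S_k$, so it lies within $2\zeta$ of $D_k$. Also, $\Omega$ contains a point within $\zeta$ of $z_k$. The chain property and (1.2) then give

$$\langle\mathcal Fz_k,x_*-z_k\rangle\ge-2M\zeta,\qquad\langle\mathcal Fx_*,z_k-x_*\rangle\ge-M\zeta.$$

Thus $g(|x_*-z_k|^2)\le3M\zeta$, and so $|x_*-z_k|<\delta\varepsilon$. Since $y_n\to x_*$, the stage does end, a contradiction.

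After stage $N$, extend the table by Lemma 2.5. For the resulting $T$, each of $z_1,\dots,z_N$ is within $\delta\varepsilon$ of an output. If $l$ of these points lie in a ball of radius $(1+\delta)\varepsilon$, computing the variance of the uniform law on them gives

$$(1-1/l)(1+2\delta)^2\le(1+\delta)^2.$$

Hence $l\le2/\delta$. At least $\delta N/2$ balls of radius $\varepsilon$ are therefore needed to cover the outputs. □

We can now prove the two main theorems.

**Theorem 3.5.** *Assume* (A1)–(A4), (B), (UM), (G) *and $\Omega\ne\emptyset$. Let $y$ be either*

a) *the sequence $(u_n)$ generated by* (1.3) *under* (H)*, or*

b) *the sequence generated by* (1.6)*, where $T$ is $\beta$-demicontractive and demi-closed.*

*Then $y$ converges strongly to $x_*$. Moreover, for each $\theta>0$ there are $K_\theta,\varepsilon_\theta>0$, depending only on $\theta,g,\kappa,M,R$ and, in case* a)*, on $\gamma$, such that*

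$$\log N_\varepsilon(y)\le(1+\theta)\Lambda(\varepsilon)+K_\theta\log(1/\varepsilon)\qquad(0<\varepsilon\le\varepsilon_\theta). \tag{3.6}$$

*Proof.* a) Consider finitely many disjoint $\varepsilon$-blocks of $(u_n)$, and apply Lemma 3.2 with $\bar n$ beyond all of them. At most $n_0$ blocks contain an index below $n_0$. The others are $(1-\delta)\varepsilon$-blocks of the $\tau$-chain $(z_n)$, and Lemma 3.1 bounds their number. Lemmas 2.2 i) and 2.3 i), together with (2.1), now give

$$\log N_\varepsilon(y)\le\frac{(1-\delta)^{-2d}\tan\varphi}{(1-4\delta)\varphi\cos\varphi}\,\Lambda(\varepsilon)+O_\delta(\log(1/\varepsilon)).$$

The coefficient tends to $1$ as $\delta\to0$. This proves (3.6).

In particular, $(u_n)$ converges to some $u\in C$, and (3.5) gives $u=J_rT_wu$. For $q\in\Omega$, firm nonexpansiveness yields

$$|u-q|^2\le|T_wu-q|^2-|T_wu-u|^2\le|u-q|^2-|T_wu-u|^2.$$

Hence $T_wu=u=J_ru$, that is, $u\in\Omega$. Furthermore,

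$$|u_{n+1}-q|^2\le|u_n-q|^2-2\alpha_n\langle\mathcal Fu_n,u_n-q\rangle+\alpha_n^2M^2.$$

Since $\alpha_n\to0$ and $\sum\alpha_n=\infty$, this excludes $\langle\mathcal Fu,u-q\rangle>0$. Thus $u=x_*$.

b) The closed convex sets $C_n$ decrease and contain $\Omega$. So $(y_n)$ is well defined and is a chain. Lemmas 3.1 and 2.2 give (3.6), and hence $y_n\to u$ for some $u\in C$. Taking $q=y_{n+1}$ in the definition of $C_{n+1}$, we obtain

$$\tfrac{1-\beta}2|y_n-Ty_n|\le|y_n-y_{n+1}|,\qquad|y_n-J_ry_n|\le|y_n-y_{n+1}|.$$

Therefore $u\in\Omega$. Passing to the limit in $\langle\mathcal Fy_n,q-y_n\rangle\ge0$ for $q\in\Omega$ shows that $u=x_*$. □

Fix $g,\kappa,M,R$. Let $\mathcal N(\varepsilon)$ be the infimum, over convergent methods, of the supremum of $N_\varepsilon(y)$ over all problems satisfying our standing assumptions, with nonexpansive $T$ and in any dimension.

**Theorem 3.6.** *Assume* (G) *and* (D)*. Then*

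$$\lim_{\varepsilon\to0}\frac{\log\mathcal N(\varepsilon)}{\Lambda(\varepsilon)}=1.$$

*The lower bound already holds with $F=0$, with $C$ a simplex whose dimension depends on $\varepsilon$, and with $\mathcal F$ linear. The same limit holds if the class of nonexpansive mappings is enlarged to the $\beta$-demicontractive demi-closed ones, for a fixed $\beta$.*

*Proof.* The upper bounds follow from Theorem 3.5 and Lemma 2.3 iv). It suffices to prove the lower bound for nonexpansive mappings.

Fix $\delta$. By (D), we can choose $a_1\in(0,R^2]$, independently of $\varepsilon$, such that

$$\kappa g'(a_1)\le\delta,\qquad4a_1g'(a_1)^2\le\delta M^2.$$

Let $\varepsilon'=(1+2\delta)\varepsilon$ and $a_0=2\varepsilon'^2$, with $\varepsilon$ so small that $a_0<a_1$. Choose an admissible $b$ whose integral is within $1$ of the supremum defining $\Lambda(\varepsilon')$. We may suppose that $b(a_0)=0$. Put

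$$G=\{s\in(a_0,a_1):\kappa^2b'(s)\le\delta\},\qquad\rho=(1-9\delta)\,b'\,\mathbf 1_G,$$

and apply Lemma 3.3 with

$$\mu_1=(1+8\delta)(g'+\kappa\rho),\qquad\mu_2=\sqrt\rho.$$

We first check (B). The diameter of $C$ is at most $\sqrt{a_1}\le R$. Since $\mu_1^2\le8g'(a_1)^2+8\delta\rho$,

$$\int|\mu|^2\le2\delta M^2+2(1+8\delta)(1-9\delta)M^2\le2M^2.$$

Hence $|\mathcal F|\le M$ on $C$.

We next check (UM). We have $\kappa\mu_1\le4\delta$, so $\kappa\mu_1^2\le8\delta(g'+\kappa\rho)$. This gives $\mu_1\ge g'+\kappa|\mu|^2$. For $0\le m\le1$ we have $\int_0^sm\le s$, which yields Steffensen's inequality

$$g\Big(\int_0^{a_1}m\Big)=\int_0^{a_1}g'\Big(\int_0^sm\Big)m(s)\,ds\le\int_0^{a_1}g'm. \tag{3.7}$$

Thus (UM) follows from Lemma 3.3 iii).

It remains to estimate the length of the chain. Since $c\le(1+8\delta)(g+\kappa b)$ on $[a_0,a_1]$,

$$\int_{a_0}^{a_1}\frac{\mu_2}c\ge\frac{\sqrt{1-9\delta}}{1+8\delta}\int_G\frac{\sqrt{b'}}{g+\kappa b}.$$

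Restricting the last integral to $G$ loses little. The interval $[a_1,R^2]$ contributes at most $\sqrt2MR/g(a_1)$. On the set where $\kappa^2b'>\delta$, we have $\sqrt{b'}\le\kappa b'/\sqrt\delta$, so this set contributes at most

$$\delta^{-1/2}\log\big(1+2\kappa M^2/g(a_0)\big).$$

Also, $c(a_1)/c(a_0)\le K/g(a_0)$. By (2.1), Lemma 3.3 iv), Lemma 3.4 and Lemma 2.3 i), we conclude that

$$\log\mathcal N(\varepsilon)\ge\frac{(1-\delta)\sqrt{1-9\delta}}{(1+8\delta)(1+2\delta)^{2d}}\cdot\frac{\sin\varphi\cos\varphi}\varphi\,\Lambda(\varepsilon)-O_\delta(\log(1/\varepsilon)).$$

Divide by $\Lambda(\varepsilon)$ and let $\varepsilon\to0$, using Lemma 2.3 iv). Then let $\delta\to0$. □

By these theorems and Lemma 2.3 iv), $\mathcal N(\varepsilon)$ is bounded by a power of $1/\varepsilon$ if and only if $\kappa g'(0)>0$. Among the classes defined by (B), (UM) and (G), the hypotheses on $\mathcal F$ in Theorem 1.1 are therefore exactly those that make the count polynomial.

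**Remark 3.7.** For demicontractive mappings, (1.3) itself admits no uniform bound. Take $\mathcal H=\mathbb R$, $C=[0,1]$, $F=0$ and $\mathcal F=I$. Any continuous $T$ with $v<Tv\le1$ for $v<1$, and $Tv=1$ for $v\ge1$, is $0$-demicontractive and demi-closed. Its values at finitely many distinct points $v_n=(1-\alpha_n)u_n$ can be prescribed freely in $(v_n,1]$.

Choosing these values close enough to $v_n$ drives $u_n$ below $1/4$, because $\sum\alpha_n=\infty$. Choosing them close to $1$ drives $u_n$ above $3/4$, because $\alpha_n\to0$. The choices can be made to keep the $v_n$ distinct, so any finite number of crossings can occur.

We close with three particular cases.

**Corollary 3.8.** *For continuous $\eta$-strongly monotone operators bounded by $M$ on $C$,*

$$\mathcal N(\varepsilon)=\exp\Big((1+o(1))\frac{\pi M}{2\eta\varepsilon}\Big).$$

*Proof.* Apply Theorem 3.6 and Lemma 2.3 ii) with $g(a)=\eta a$ and $\kappa=0$. The diameter of $C$ is automatically at most $2M/\eta$. □

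Selection by minimization is much cheaper. If $\mathcal F=\nabla\phi$ with $\phi$ $\eta$-strongly convex, every chain satisfies $\phi(z_j)\ge\phi(z_i)+\frac\eta2|z_j-z_i|^2$ for $i<j$. Then (1.6) has $N_\varepsilon\le1+4MR/(\eta\varepsilon^2)$, without any Lipschitz condition on $\mathcal F$.

**Corollary 3.9.** *Let $\eta>0$ and $q>2$. Consider the operators $\mathcal F=I-f$ satisfying* (B)*, where $f:C\to\mathcal H$ obeys*

$$|fx-fy|^2\le|x-y|^2-\eta|x-y|^q.$$

*Then*

$$\log\mathcal N(\varepsilon)\sim\frac{\pi c_q}{\sqrt\eta}\,(\sqrt2\,\varepsilon)^{1-q/2},\qquad c_q:=\sup_b\int_1^\infty\frac{\sqrt{b'(a)}}{a^{q/2}+b(a)}\,da\in(0,\infty),$$

*where $b\ge0$ ranges over the locally absolutely continuous nondecreasing functions.*

*Proof.* By (1.4), we take $\kappa=1/2$ and $g(a)=\eta a^{q/2}/2$. In (1.5), rescale $a$ by $2\varepsilon^2$ and $b$ by $2g(2\varepsilon^2)$. This produces the displayed prefactor. The upper bounds on the rescaled variables tend to infinity as $\varepsilon\to0$, so the supremum increases to $c_q$. It is finite by (2.2). □

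**Corollary 3.10.** *Let $0<\nu<1$ and $\eta,L>0$. Restrict the class to the $\eta$-strongly monotone operators satisfying* (B) *and $|\mathcal Fx-\mathcal Fy|\le L|x-y|^\nu$. The corresponding optimal count satisfies*

$$\log\mathcal N(\varepsilon)\asymp\varepsilon^{\nu-1}.$$

*Proof.* These operators satisfy (UM) with $\Psi$ replaced by $\frac\eta2\big(a+(b/L^2)^{1/\nu}\big)$. The proofs of Lemmas 2.3 i), 3.1, 3.2 and Theorem 3.5 use only that the second summand of $\Psi$ is nonnegative, convex and nondecreasing. They therefore apply, with this $\Psi$ as the denominator in (1.5). The right side of (2.2) is now a constant times $a^{(\nu-1)/2}$. Summation over dyadic intervals gives the upper bound.

For the lower bound, fix $\delta=1/10$ and $a_1\in(0,R^2]$ such that $\eta^2\le\frac\nu2L^2a_1^{\nu-1}$ and $L^2a_1^\nu\le2M^2$. Apply Lemma 3.3 with $a_0=2(1+2\delta)^2\varepsilon^2$, $\mu_1=\eta$, and $\mu_2(s)^2=\frac\nu2L^2s^{\nu-1}$ on $(a_0,a_1)$.

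Then $|\mu(s)|^2\le\nu L^2s^{\nu-1}$, which gives (B). For the concave function $s^\nu$, inequality (3.7) is reversed, so $\int|\mu|^2m\le L^2(\int m)^\nu$. By Lemma 3.3 iii), $\mathcal F$ belongs to the class. Finally, $\int_{a_0}^{a_1}\mu_2/c\asymp\varepsilon^{\nu-1}$, and Lemmas 3.3 iv) and 3.4 complete the proof. □

## References

[1] J. R. Angelos, C. C. Cowen and S. K. Narayan, *Triangular truncation and finding the norm of a Hadamard multiplier*, Linear Algebra Appl. **170** (1992), 117–135.

[2] J. Avigad and J. Rute, *Oscillation and the mean ergodic theorem for uniformly convex Banach spaces*, Ergodic Theory Dynam. Systems **35** (2015), 1009–1027.

[3] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student **63** (1994), 123–145.

[4] R. E. Bruck, *A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space*, J. Math. Anal. Appl. **48** (1974), 114–126.

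[5] P. L. Combettes and S. A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal. **6** (2005), 117–136.

[6] M. Feischl, *Inf-sup stability implies quasi-orthogonality*, Math. Comp. **91** (2022), 2059–2094.

[7] K. Goebel and W. A. Kirk, Topics in Metric Fixed Point Theory, Cambridge University Press, 1990.

[8] P. Hartman and G. Stampacchia, *On some non-linear elliptic differential-functional equations*, Acta Math. **115** (1966), 271–310.

[9] Y. Kimura and K. Nakajo, *Viscosity approximations by the shrinking projection method in Hilbert spaces*, Comput. Math. Appl. **63** (2012), 1400–1408.

[10] U. Kohlenbach, *On quantitative versions of theorems due to F. E. Browder and R. Wittmann*, Adv. Math. **226** (2011), 2764–2795.

[11] U. Kohlenbach and P. Pinto, *Quantitative translations for viscosity approximation methods in hyperbolic spaces*, J. Math. Anal. Appl. **507** (2022), 125823.

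[12] U. Kohlenbach and P. Safarik, *Fluctuations, effective learnability and metastability in analysis*, Ann. Pure Appl. Logic **165** (2014), 266–304.

[13] D. Körnlein, *Quantitative strong convergence for the hybrid steepest descent method*, arXiv:1610.00517.

[14] S. Kwapień and A. Pełczyński, *The main triangle projection in matrix spaces and its applications*, Studia Math. **34** (1970), 43–68.

[15] P.-E. Maingé and A. Moudafi, *Coupling viscosity methods with the extragradient algorithm for solving equilibrium problems*, J. Nonlinear Convex Anal. **9** (2008), 283–294.

[16] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. **241** (2000), 46–55.

[17] A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[18] R. N. Pillai, *On Mittag-Leffler functions and related distributions*, Ann. Inst. Statist. Math. **42** (1990), 157–161.

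[19] T. Suzuki, *Moudafi's viscosity approximations with Meir–Keeler contractions*, J. Math. Anal. Appl. **325** (2007), 342–352.

[20] S. Takahashi and W. Takahashi, *Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces*, J. Math. Anal. Appl. **331** (2007), 506–515.

[21] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **341** (2008), 276–286.

[22] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, pp. 473–504.

[23] *Stability of residual-based error estimators for quasilinear PDEs beyond lowest-order FEM*, preprint, arXiv:2612.36914.
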